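\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[shortlabels]{enumitem}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{propn}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{eg}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\spn}{span}

\title{Generic data reduce error bounds\\ for tame nonconvex problems to the Lagrangian}
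\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a tame nonconvex problem is metrically subregular if its structure is
fixed and only its data are generic. The basic instance is the minimization of
$g(x)+\frac12\norm{F(x)-b}^2$, where $F$ is $C^1$, $g$ is lower semicontinuous with closed
subdifferential graph, and both are definable in an o-minimal structure. For almost every $b$,
two things hold at every critical point. First, the fitted values $F(x)$ satisfy a linear error
bound, however degenerate the point is. Second, the problem inherits metric subregularity from
the Lagrangian $g+\ip{w}{F}$ with frozen multiplier $w$. We also prove a converse, a version for
nonvariational problems, and a composition rule for Kurdyka--{\L}ojasiewicz exponents.
It follows that, for almost all data, the polyhedral error bounds of Robinson and Luo--Tseng
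extend from affine to arbitrary quadratic maps $F$. They do not extend to cubic maps.
As applications we obtain, for every measurement operator and almost all data, linear
convergence of bounded descent sequences in matrix completion, nonnegative matrix factorization
and rank-constrained least squares. No identifiability or initialization hypothesis is needed.
For cyclic projections onto almost all translates of closed definable convex sets, intersecting
or not, metric subregularity is equivalent to a condition on each set separately.
\end{abstract}

{\small\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary 49J53, 90C26; Secondary 03C64, 65K05, 90C31.}

\section{Introduction}
We study the error bounds that a nonconvex problem acquires when its data, and nothing else,
are in general position. The question comes from the framework of Luke, Thao and Tam
\cite{LTT}, where rates for Picard iterations are deduced from almost averagedness and metric
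subregularity. The first of these properties has a calculus. The second is necessary for
uniform linear decrease of the distance to the fixed points \cite{LTeT}, but outside the
polyhedral case there are few ways to verify it. It is observed in \cite{LTT} that linear
convergence is nevertheless common, and that paper ends by asking whether subregularity is the
usual case for one algorithm in phase retrieval; see also \cite{DJL}. Semialgebraic geometry
supplies H\"older error bounds and Kurdyka--{\L}ojasiewicz (KL) inequalities for such problems
\cite{AB,ABS,BST,BLT,Noll}, but not, in general, the exponent that gives a linear rate.

Our answer is easiest to describe for
\begin{equation}\label{e:ls}
 f_b(x)=g(x)+\tfrac12\norm{F(x)-b}^2 .
\end{equation}
Here $F$ is a $C^1$ model, $g$ is a lower semicontinuous regularizer or constraint whose
subdifferential has closed graph, and both are semialgebraic or, more generally, definable.
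We show that, for almost every $b$, every critical point $\bar x$ has a neighborhood on which
\begin{equation}\label{e:fit}
 \norm{F(x)-F(\bar x)}\le\kappa\dist(0,\partial f_b(x))
\end{equation}
for some constant $\kappa$. No further hypothesis is involved. Inequality \eqref{e:fit} allows
the residual $F(x)-b$ to be frozen at its value $\bar w$ at $\bar x$. The error bound for $f_b$
is thereby reduced to the error bound for the Lagrangian $g+\ip{\bar w}{F}$, which is often a
much simpler function. If $F$ is quadratic, then $f_b$ contains a quartic term but the
Lagrangian does not, and the polyhedral theory applies to the latter. In feasibility problems
the Lagrangian is separable, so the interaction between the sets disappears.

For affine $F$ and polyhedral $\partial g$, error bounds hold for all $b$; this goes back to
Robinson \cite{Rob} and to Luo and Tseng \cite{LT}. For affine $F$ and convex $g$, Zhou and So
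\cite{ZS} and Drusvyatskiy and Lewis \cite{DL18} reduce the error bound to a property of $g$
under conditions of strict complementarity type. Our reduction is a nonconvex, nonlinear
counterpart of theirs, with \eqref{e:fit} taking the place of convexity. Rules for KL exponents
under structural hypotheses are developed in \cite{LP,YLP}.

The closest generic result is that of Drusvyatskiy, Ioffe and Lewis \cite{DIL16}, who perturb
the data and also add a generic linear function of $x$. That second perturbation makes the
critical points isolated, and so destroys the symmetries of models such as $F(U,V)=UV^\top$.
Measurement noise does not act in this way. With $b$ as the only parameter, critical points
remain nonisolated and can remain degenerate, and Sard's theorem alone gives no error bound.
Perturbations of the data alone are known to give constraint qualifications \cite{Iof,BHP}
and transversality of two sets at common points \cite{DIL15}. They also give linear rates for
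particular problems, such as the best rank-one approximation of a fully observed tensor
\cite{HL}.

The general theory is in Section~\ref{s:gen}. Its core is Theorem~\ref{t:calm}, whose proof
combines two classical ideas: the isotropy of conormal sets and subdifferential graphs
\cite{KS,DL13}, and the wing arguments of stratification theory \cite{Loi}. From it we derive
\eqref{e:fit} (Theorem~\ref{t:fit}), the reduction to the Lagrangian and its converse
(Theorem~\ref{t:main}), and a generic composition rule for KL exponents (Theorem~\ref{t:KL}).
Section~\ref{s:apps} contains the applications, all for almost every value of the data:
the KL exponent $1/2$ for quadratic models with polyhedral regularizers and for affine models
with their spectral analogues (Theorem~\ref{t:half}); a set-by-set criterion for subregularity
of cyclic projections (Theorem~\ref{t:cp}); linear convergence of bounded forward-backward
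sequences and of alternating methods for low-rank problems (Corollary~\ref{t:fb} and
Example~\ref{eg:matrix}); and exponential convergence of bounded subgradient flows for
two-layer ReLU networks (Example~\ref{eg:relu}). To our knowledge these results are new.

They concern the order of convergence. The constants depend on $b$ and are not estimated, and
the limits are critical points that need not be minimizers. Noiseless data can be exceptional
(Example~\ref{eg:sharp}). For expansive iterations without a descent property we establish
metric subregularity only; the inequality between its modulus and the violation of averagedness
required in \cite{LTT} is a separate matter.

\subsection{Basic definitions and notation}
The spaces $\E$ and $\Y$ are Euclidean, and $m=\dim\Y\ge1$. We write $\partial$ and
$\partial^\infty$ for the limiting and horizon subdifferentials, $N_\Omega$ for the limiting
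normal cone, $P_\Omega$ for the projector and $\iota_\Omega$ for the indicator function
\cite{RW}. The critical set of $f$ is $\crit f=(\partial f)^{-1}(0)$. A mapping is
\emph{polyhedral} if its graph is a finite union of closed convex polyhedra. A map is
\emph{quadratic} if its components are polynomials of degree at most two.

A mapping $\Psi$ is \emph{metrically subregular of order $\gamma\in(0,1]$} at $\bar x$ for
$\bar v\in\Psi(\bar x)$ if, for some $\kappa$,
\[
 \dist(x,\Psi^{-1}(\bar v))\le\kappa\dist(\bar v,\Psi(x))^\gamma
 \quad\text{for all $x$ near $\bar x$.}
\]
We omit $\gamma$ when it is $1$ and $\bar v$ when it is $0$. The mapping is \emph{metrically
regular} at $(\bar x,\bar v)$ if the inequality with $\gamma=1$ holds uniformly when $\bar v$ is
replaced by any nearby point. A function $f$ has \emph{KL exponent $\theta\in(0,1)$} if for
every $\bar x\in\dom f$ there are $\kappa,\eta>0$ such that
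\[
 f(x)-f(\bar x)\le\kappa\norm{v}^{1/\theta}\quad\text{whenever}\quad
 v\in\partial f(x),\ \ \norm{x-\bar x}<\eta,\ \ f(x)<f(\bar x)+\eta .
\]

\emph{Definable} refers to a fixed o-minimal structure on the real field, for example the
semialgebraic sets. We use the following facts from \cite{vdD,vdDM} without comment. A definable
set is a finite disjoint union of $C^k$ cells, on each of which a given definable map is $C^k$.
The frontier of a nonempty definable set has smaller dimension than the set. A definable
function of one variable has one-sided limits in $[-\infty,\infty]$. Definable set-valued
mappings have definable selections. The critical values of a definable $C^1$ map from a
definable manifold to $\Y$ form a null set. Two further results are needed.
\begin{enumerate}[(F1)]
\item \emph{Projection formula} \cite[Proposition~4 and Lemma~8]{BDLS}. If $g$ is proper, lower
semicontinuous (l.s.c.) and definable, then $\dom g$ is a finite disjoint union of definable
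$C^1$ manifolds $M$, called strata, on which $g$ is $C^1$ and which have the following property.
For $x\in M$, the orthogonal projection onto $T_xM$ sends every element of $\partial g(x)$ to
the gradient of $g|_M$, and every element of $\partial^\infty g(x)$ to $0$.
\item \emph{Ioffe's Sard theorem} \cite{Iof}. If $G:\E\rightrightarrows\R^m$ is definable with
closed graph, then the set of $t$ such that $G$ fails to be metrically regular at some
$(x,t)\in\gph G$ is definable and has dimension less than $m$.
\end{enumerate}

\section{General theory: generic data}\label{s:gen}
Throughout this section we assume the following.
\begin{enumerate}[(A)]
\item The function $g:\E\to\R\cup\{+\infty\}$ is proper, l.s.c.\ and definable, and
$\gph\partial g$ is closed. The map $F:\E\to\Y$ is definable and $C^1$.
\end{enumerate}
The graph of $\partial g$ is closed, for instance, if $g$ is convex, if $g$ is continuous on a
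closed domain, or if $g$ is the cardinality or rank function. The \emph{Lagrangian} with
multiplier $w\in\Y$ is
\[
 L_w=g+\ip{w}{F(\cdot)},\qquad \partial L_w(x)=\partial g(x)+\nabla F(x)^*w .
\]
We write $p=(y,w)$ for points of $\Y^2$ and put
\begin{gather*}
 \Gamma=\{(x,v,p): p=(F(x),w),\ v\in\partial L_w(x)\},\\
 X(p)=\{x:(x,0,p)\in\Gamma\},\qquad \Lc=\{p\in\Y^2:X(p)\ne\emptyset\}.
\end{gather*}
These sets are definable, and $\Gamma$ is closed. The elements of $\Lc$ are called
\emph{critical pairs}. A subset of $\Y^2$ is \emph{negligible} if it is contained in a countable
union of definable sets of dimension less than $m$.

\subsection{Stability of critical pairs}
The data play no role yet. On both $\E^2$ and $\Y^2$ we use the nondegenerate alternating form
\[
 \omega\big((x,v),(x',v')\big)=\ip{v}{x'}-\ip{v'}{x}.
\]

\begin{lemma}[isotropy]\label{l:iso}
Let $(x,v,p)$ be a definable $C^1$ map from an open subset of $\R^k$ into $\Gamma$. Then its
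partial derivatives satisfy
\begin{equation}\label{e:iso}
 \ip{\partial_iv}{\partial_jx}-\ip{\partial_jv}{\partial_ix}=\omega(\partial_ip,\partial_jp).
\end{equation}
\end{lemma}
\begin{proof}
On a dense open set, the map and $g\circ x$ are $C^2$, and $x$ locally takes values in one
stratum. Since $v-\nabla F(x)^*w\in\partial g(x)$ and $y=F(x)$, fact (F1) gives
$\partial_j(g\circ x)=\ip{v}{\partial_jx}-\ip{w}{\partial_jy}$ on that set. Equality of the mixed
second derivatives is \eqref{e:iso}, which extends to the whole domain by continuity.
\end{proof}

\begin{lemma}[structure of the critical pairs]\label{l:M}
There is a definable, possibly empty, $m$-dimensional $C^1$ manifold $\Mc\subset\Lc$ that is open
in $\Lc$ and satisfies $\dim(\Lc\setminus\Mc)<m$. Each tangent space $T_p\Mc$ equals its own
$\omega$-orthogonal complement.
\end{lemma}
\begin{proof}
Partition $\Lc$ into $C^1$ cells on which a definable selection of $X$ is $C^1$. By
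Lemma~\ref{l:iso} with $v=0$, every tangent space $T$ of a cell is contained in its
$\omega$-orthogonal complement, whose dimension is $2m-\dim T$. Thus $\dim T\le m$, and the two
spaces coincide if $\dim T=m$. To obtain $\Mc$, remove from each $m$-dimensional cell the
frontiers of the other cells, and take the union.
\end{proof}

The next lemma is a standard form of the wing argument.

\begin{lemma}[limits of derivatives]\label{l:wing}
Let $D\subset\R^m$ be nonempty, open and definable. Let $u(t,s)$ be a definable map that, for each
$t\in D$, is defined and bounded for all small $s>0$, and put $u_0(t)=\lim_{s\downarrow0}u(t,s)$.
There are an open ball $D'\subset D$ and $\varepsilon>0$ such that $u$ is $C^1$ on
$D'\times(0,\varepsilon)$, $u_0$ is $C^1$ on $D'$, and for all $t\in D'$
\[
 \partial_{t_i}u(t,s)\to\partial_{t_i}u_0(t),\qquad s\,\partial_su(t,s)\to0
 \qquad(s\downarrow0,\ i=1,\dots,m).
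\]
\end{lemma}
\begin{proof}
By cell decomposition, a definable set that contains a segment $\{t\}\times(0,\varepsilon_t)$ for
every $t$ in a nonempty open set contains a product $D'\times(0,\varepsilon)$ with $D'$ a ball in
that open set. This and generic smoothness give the differentiability claims. We may now assume
that $u$ is scalar and, after subtracting $u_0$, that $u_0=0$.

Suppose that $\lim_{s\downarrow0}\partial_{t_i}u(t,s)\ne0$ for all $t$ in a nonempty open set.
After a possible change of sign, $\partial_{t_i}u>c>0$ on some product
$D''\times(0,\varepsilon'')$. Then $u(t+\tau e_i,s)-u(t,s)\ge c\tau$ for some fixed $t$ and
$\tau>0$ and all small $s$, contradicting $u_0=0$. So the limit vanishes outside a nowhere dense
definable set, which we avoid by shrinking $D'$. Finally, $s\,\partial_su$ has a limit as
$s\downarrow0$. If this were not zero, integration would show that $u(t,\cdot)$ is unbounded.
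\end{proof}

An approximate critical point can be far from every exact one, compared with its residual. The
following theorem shows that, generically, this does not happen to its image in $\Y^2$.

\begin{thm}[calmness of critical pairs]\label{t:calm}
Under {\rm(A)} there is a negligible set $\Sigma\supset\Lc\setminus\Mc$ with the following
property. For each $\bar p\in\Lc\setminus\Sigma$ and $\bar x\in X(\bar p)$ there is a $\kappa$
such that every $(x,v,p)\in\Gamma$ with $(x,p)$ near $(\bar x,\bar p)$ satisfies
\begin{align}
 \dist(p,\Lc)&\le\kappa\norm{v},\label{e:calm}\\
 \dist(x,X(\bar p))&\le\kappa\norm{p-\bar p}\qquad\text{if }v=0.\label{e:fibre}
\end{align}
\end{thm}
\begin{proof}
For $R\in\mathbb N$, let $B_R$ be the set of $\bar p\in\Mc$ for which there are
$(x^k,v^k,p^k)\in\Gamma$ with
\[
 \norm{x^k}\le R,\qquad p^k\to\bar p,\qquad \dist(p^k,\Lc)>k\norm{v^k}.
\]
This set is definable. For \eqref{e:calm} it suffices to show that $\dim B_R<m$. Suppose instead
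that $B_R$ contains the image of a definable $C^1$ parametrization $\phi:D\to\Mc$ of a nonempty
open subset of $\Mc$. For $t\in D$ and $s>0$ put
\[
 \rho(t,s)=\inf\big\{\norm{v}/s+\norm{p-\phi(t)}:
 (x,v,p)\in\Gamma,\ \norm{x}\le R,\ \dist(p,\Lc)=s\big\}.
\]
By assumption $\liminf_{s\downarrow0}\rho(t,s)=0$, so $\rho(t,s)\to0$ by definability. Choose
definably a point $(x,v,p)(t,s)$ that attains the infimum to within $s$. For small $s$, the point
$p(t,s)$ has a nearest point $q(t,s)$ in $\Lc$. This point lies in $\Mc$, and we choose it
definably too. Write
\[
 v=s\,e,\qquad p=q+s\,n .
\]
Then $n$ is a unit normal to $\Mc$ at $q$. As $s\downarrow0$ we have $e\to0$ and $q\to\phi(t)$,
and $n$ tends to a unit vector $n_0(t)$ orthogonal to $T_{\phi(t)}\Mc$.

Apply Lemma~\ref{l:wing} to $(x,e,q,n)$ and fix $t\in D'$. We let $s\downarrow0$ in \eqref{e:iso}
for the variables $s$ and $t_i$. The left side is
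\[
 \ip{e+s\,\partial_se}{\partial_{t_i}x}-\ip{\partial_{t_i}e}{s\,\partial_sx},
\]
which tends to $0$. The right side is
\[
 \omega(\partial_sq,\partial_{t_i}q)+\omega(s\,\partial_sq,\partial_{t_i}n)
 +\omega(n+s\,\partial_sn,\ \partial_{t_i}q+s\,\partial_{t_i}n).
\]
Its first term vanishes, because both arguments are tangent to $\Mc$. The second tends to $0$,
and the third tends to $\omega(n_0,\partial_{t_i}\phi)$. Hence $n_0$ is $\omega$-orthogonal to
$T_{\phi(t)}\Mc$, and by Lemma~\ref{l:M} it belongs to that space. This is impossible for a unit
normal vector.

For \eqref{e:fibre}, cover $\Mc$ by countably many sets $\phi(\operatorname{int}K)$, where $\phi$
is a definable $C^1$ parametrization of an open subset of $\Mc$ and $K$ is a closed ball in its
domain. The mapping $G(x)=\{t\in K:x\in X(\phi(t))\}$ is definable and has closed graph. By (F2),
for $\bar p=\phi(\bar t)$ outside a negligible set, $G$ is metrically regular at
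$(\bar x,\bar t)$ for every $\bar x\in X(\bar p)$. If $x\in X(p)$ and $(x,p)$ is near
$(\bar x,\bar p)$, then $p=\phi(t)$ with $t\in G(x)$. Therefore
\[
 \dist(x,X(\bar p))=\dist(x,G^{-1}(\bar t))=O(\norm{t-\bar t})=O(\norm{p-\bar p}).\qedhere
\]
\end{proof}

\subsection{Metric subregularity}
The data $b\in\Y$ enter through an equation that couples $y$ and $w$.
\begin{enumerate}[(B)]
\item The map $H:\Y^2\times\Y\to\Y$ is $C^1$, and $\nabla_bH$ is invertible everywhere.
\end{enumerate}
The mapping to be studied and its set of zeros are
\begin{equation}\label{e:Psi}
 \Psi_b(x,w)=\partial L_w(x)\times\{H(F(x),w,b)\},\qquad S_b=\Psi_b^{-1}(0).
\end{equation}
With $H=w-y+b$ we obtain the optimality system of \eqref{e:ls}. With $H=y-b$ we obtain that of
minimizing $g$ subject to $F(x)=b$. The system need not come from any objective function, which
will matter for cyclic projections.

\begin{lemma}[generic data]\label{l:sard}
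Let $\Sigma\supset\Lc\setminus\Mc$ be negligible. For almost every $b$, each $p\in\Lc$ with
$H(p,b)=0$ lies outside $\Sigma$, and $\nabla_pH(p,b)$ is injective on $T_p\Mc$.
\end{lemma}
\begin{proof}
By the implicit function theorem, the zero set of $H$ is a countable union of graphs
$b=\Theta(p)$ of $C^1$ maps on open subsets of $\Y^2$, with
$\nabla\Theta=-(\nabla_bH)^{-1}\nabla_pH$. Each $\Theta$ sends negligible sets to null sets. The
critical values of $\Theta|_{\Mc}$ are null by Sard's theorem for $C^1$ maps between manifolds of
equal dimension.
\end{proof}

\begin{thm}[error bound for fitted values and multipliers]\label{t:fit}
Assume {\rm(A)} and {\rm(B)}. For almost every $b$ and every $(\bar x,\bar w)\in S_b$ there is a
$\kappa$ such that
\begin{equation}\label{e:fit2}
 \norm{F(x)-F(\bar x)}+\norm{w-\bar w}\le\kappa\dist(0,\Psi_b(x,w))
 \quad\text{for all $(x,w)$ near $(\bar x,\bar w)$.}
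\end{equation}
If $H$ is definable, then for almost every $b$ the set $\{(F(x),w):(x,w)\in S_b\}$ is finite.
\end{thm}
\begin{proof}
Take $b$ as in Lemma~\ref{l:sard} for the set $\Sigma$ of Theorem~\ref{t:calm}, and put
$\bar p=(F(\bar x),\bar w)$. Injectivity on the tangent space gives
\begin{equation}\label{e:inj}
 \norm{q-\bar p}\le C\norm{H(q,b)}\quad\text{for all $q\in\Lc$ near $\bar p$.}
\end{equation}
Let $p=(F(x),w)$ and $v\in\partial L_w(x)$, and let $q$ be a nearest point to $p$ in $\Lc$. Then
$q$ is near $\bar p$, and $\norm{p-q}=O(\norm{v})$ by \eqref{e:calm}. Since $H$ is locally
Lipschitz,
\[
 \norm{p-\bar p}\le\norm{p-q}+C\norm{H(q,b)}=O(\norm{v}+\norm{H(p,b)}).
\]
This is \eqref{e:fit2}. By \eqref{e:inj} the set in the last claim is discrete, and a discrete
definable set is finite.
\end{proof}

\begin{thm}[reduction to the Lagrangian]\label{t:main}
Assume {\rm(A)} and {\rm(B)}. For almost every $b$, the following hold for every rational
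$\gamma\in(0,1]$ and every $(\bar x,\bar w)\in S_b$, where $\bar p=(F(\bar x),\bar w)$.
\begin{enumerate}[(i)]
\item If $\partial L_{\bar w}$ is metrically subregular of order $\gamma$ at $\bar x$, then so is
$\Psi_b$ at $(\bar x,\bar w)$.
\item If $\Psi_b$ is metrically subregular of order $\gamma$ at every point of
$X(\bar p)\times\{\bar w\}$, then so is $\partial L_{\bar w}$ at every point of $X(\bar p)$.
\end{enumerate}
\end{thm}
\begin{proof}
For $R\in\mathbb N$, rational $\gamma$ and $q\in\Mc$, let $\kappa_{R,\gamma}(q)\in[0,\infty]$ be
the infimum of the constants $\kappa\ge0$ such that
\[
 \dist(x,X(q))\le\kappa\,(\norm{v}+\norm{p-q})^\gamma
 \quad\text{for all }(x,v,p)\in\Gamma\text{ with }\norm{x}\le R .
\]
This is a definable function of $q$. Add its points of discontinuity to $\Sigma$, for all $R$ and
$\gamma$. Add also the points of $\Mc$ near which the projection $(y,w)\mapsto w$, restricted to
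$\Mc$, does not have constant rank. The enlarged set is negligible, and we take $b$ as in
Lemma~\ref{l:sard}. In particular \eqref{e:fit2} holds.

(i): Let $(x,w)$ be near $(\bar x,\bar w)$, let $v\in\partial L_w(x)$, and put
$\rho=\norm{v}+\norm{H(F(x),w,b)}$. We may assume $\rho\le1$. By \eqref{e:fit2}, the vector
\[
 v+\nabla F(x)^*(\bar w-w)\in\partial L_{\bar w}(x)
\]
has norm $O(\rho)$. A nearest point $x'$ to $x$ in $\crit L_{\bar w}$ is therefore within
$O(\rho^\gamma)$ of $x$, and it is near $\bar x$. Put $p'=(F(x'),\bar w)$. Then $x'\in X(p')$, and
$\norm{p'-\bar p}=O(\rho^\gamma)$ by \eqref{e:fit2}. Now \eqref{e:fibre} gives
$\dist(x',X(\bar p))=O(\rho^\gamma)$. So $(x,w)$ is within $O(\rho^\gamma)$ of the set
$X(\bar p)\times\{\bar w\}\subset S_b$.

(ii): We first show that $\kappa_{R,\gamma}(\bar p)<\infty$ for every $R$. Otherwise there are
$(x^k,v^k,p^k)\in\Gamma$ with $\norm{x^k}\le R$ and
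\begin{equation}\label{e:bad}
 \dist(x^k,X(\bar p))>k\rho_k^\gamma,\qquad\text{where }\rho_k=\norm{v^k}+\norm{p^k-\bar p}.
\end{equation}
The left side is bounded, so $\rho_k\to0$, and along a subsequence $x^k\to\hat x\in X(\bar p)$.
Write $p^k=(y^k,w^k)$. Since $\dist(0,\Psi_b(x^k,w^k))=O(\rho_k)$, there are points
$(\hat x^k,\hat w^k)\in S_b$ within $O(\rho_k^\gamma)$ of $(x^k,w^k)$. By \eqref{e:fit2} at
$(\hat x,\bar w)$, we have $\hat x^k\in X(\bar p)$ for large $k$. This contradicts \eqref{e:bad}.

By the choice of $\Sigma$, each $\kappa_{R,\gamma}$ is now bounded near $\bar p$. Fix
$\hat x\in X(\bar p)$ and $R>\norm{\hat x}$. Let $x$ be near $\hat x$, let
$v\in\partial L_{\bar w}(x)$, and put $p=(F(x),\bar w)$. By \eqref{e:calm}, a nearest point
$p'=(y',w')$ to $p$ in $\Lc$ satisfies $\norm{p-p'}=O(\norm{v})$. The constant rank theorem
provides $q=(y'',\bar w)\in\Mc$ with $\norm{q-p'}=O(\norm{w'-\bar w})$. Thus $q$ is near $\bar p$
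and $\norm{p-q}=O(\norm{v})$. Since $X(q)\subset\crit L_{\bar w}$,
\[
 \dist(x,\crit L_{\bar w})\le\kappa_{R,\gamma}(q)(\norm{v}+\norm{p-q})^\gamma
 =O(\norm{v}^\gamma).\qedhere
\]
\end{proof}

\begin{cor}[regularized least squares]\label{t:ls}
Assume {\rm(A)} and let $f_b$ be given by \eqref{e:ls}. For almost every $b$, inequality
\eqref{e:fit} holds near every critical point, and the following are equivalent for each rational
$\gamma\in(0,1]$.
\begin{enumerate}[(i)]
\item $\partial f_b$ is metrically subregular of order $\gamma$ at every $\bar x\in\crit f_b$.
\item For every $\bar x\in\crit f_b$, the mapping $\partial L_{F(\bar x)-b}$ is metrically
subregular of order $\gamma$ at $\bar x$.
\end{enumerate}
\end{cor}
\begin{proof}
Take $H=w-y+b$. Then $\Psi_b(x,F(x)-b)=\partial f_b(x)\times\{0\}$. Conversely, if
$(v,e)\in\Psi_b(x,w)$, then $w=F(x)-b+e$ and $v-\nabla F(x)^*e\in\partial f_b(x)$. Hence $\Psi_b$
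and $\partial f_b$ are subregular of the same orders at corresponding points. Apply
Theorems~\ref{t:fit} and~\ref{t:main}.
\end{proof}

\subsection{KL exponents and descent sequences}
We now allow a nonsmooth or extended-valued loss:
\begin{equation}\label{e:comp}
 f_b(x)=g(x)+h(F(x)-b).
\end{equation}
This covers robust losses as well as equality and inequality constraints. KL exponents are not in
general preserved by sums or compositions. They are preserved for almost every $b$, provided that
the hypothesis is made for all multipliers.

\begin{thm}[generic composition rule]\label{t:KL}
Let the pairs $(g,F)$ and $(h,\Id)$ satisfy {\rm(A)}. Suppose that $L_w$ and
$h_w=h-\ip{w}{\cdot}$ have KL exponent $\theta$ for every $w\in\Y$. Then, for almost every $b$,
the function \eqref{e:comp} has KL exponent $\theta$.
\end{thm}
\begin{proof}
Consider the pair $\tilde g(x,z)=g(x)+h(z)$, $\tilde F(x,z)=F(x)-z$, with $H=y-b$. Almost every
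$b$ satisfies the conclusion of Theorem~\ref{t:fit} for this system, and is a regular value of
$\tilde F$ on each product $M\times M'$ of a stratum of $g$ with a stratum of $h$. Fix such a $b$.

Let $x\in\dom f_b$ and $z=F(x)-b$, with $(x,z)\in M\times M'$. We claim that
\begin{equation}\label{e:cq}
 w\in\partial^\infty h(z),\quad-\nabla F(x)^*w\in\partial^\infty g(x)\quad\Longrightarrow\quad w=0 .
\end{equation}
Indeed, by (F1) such a $w$ is orthogonal to $\nabla F(x)T_xM+T_zM'=\Y$. Under \eqref{e:cq} the
chain rule \cite[Proposition~10.5 and Theorem~10.6]{RW} gives
$\partial f_b(x)\subset\partial g(x)+\nabla F(x)^*\partial h(z)$.

Suppose that the KL inequality fails at $\bar x\in\dom f_b$. Then there are $x^k\to\bar x$ and
$v^k\in\partial f_b(x^k)$ with
\begin{equation}\label{e:KLfail}
 k\norm{v^k}^{1/\theta}<f_b(x^k)-f_b(\bar x)<1/k .
\end{equation}
Put $z^k=F(x^k)-b$ and $\bar z=F(\bar x)-b$. Choose $w^k\in\partial h(z^k)$ with
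$v^k\in\partial L_{w^k}(x^k)$. Lower semicontinuity and \eqref{e:KLfail} imply that
$g(x^k)\to g(\bar x)$ and $h(z^k)\to h(\bar z)$. The sequence $(w^k)$ is bounded. Otherwise,
along a subsequence with $\norm{w^k}\to\infty$, a cluster point of $w^k/\norm{w^k}$ would violate
\eqref{e:cq} at $\bar x$ \cite[Proposition~8.7]{RW}. So we may assume that $w^k\to\bar w$.

The point $((\bar x,\bar z),\bar w)$ solves the system above, and $((x^k,z^k),w^k)$ has residual
at most $\norm{v^k}$. Theorem~\ref{t:fit} gives $\norm{w^k-\bar w}=O(\norm{v^k})$. Consequently
$\partial L_{\bar w}(x^k)$ and $\partial h_{\bar w}(z^k)$ both contain vectors of norm
$O(\norm{v^k})$. Since $F(x^k)-z^k=F(\bar x)-\bar z$, the hypothesis yields, for large $k$,
\[
 f_b(x^k)-f_b(\bar x)=\big[L_{\bar w}(x^k)-L_{\bar w}(\bar x)\big]
 +\big[h_{\bar w}(z^k)-h_{\bar w}(\bar z)\big]\le C\norm{v^k}^{1/\theta}.
\]
This contradicts \eqref{e:KLfail}.
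\end{proof}

The passage from the exponent $1/2$ to linear convergence is well known \cite{AB}. We record it
for a variant of the conditions in \cite{ABS}.

\begin{defn}[descent sequences]\label{d:desc}
A \emph{bounded descent sequence} for $f$ with steps $d_k\ge0$ is a bounded sequence $(x^k)$ in
$\dom f$ such that, for some $\alpha,\beta>0$ and all $k$,
\[
 f(x^{k+1})+\alpha d_k^2\le f(x^k),\qquad \dist(0,\partial f(x^{k+1}))\le\beta d_k,
\]
and such that $f(x^k)\to f(\hat x)$ for every cluster point $\hat x$.
\end{defn}

\begin{lemma}[linear convergence]\label{l:lin}
If $f$ has KL exponent $1/2$, then the steps of every bounded descent sequence tend to zero
R-linearly. If $d_k=\norm{x^{k+1}-x^k}$, the sequence converges R-linearly to a critical point.
\end{lemma}
\begin{proof}
Put $e_k=f(x^k)-\lim_jf(x^j)\ge0$. Finitely many KL neighborhoods cover the compact set of
cluster points. Hence $e_{k+1}\le Cd_k^2\le(C/\alpha)(e_k-e_{k+1})$ for large $k$. So $e_k$ and
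$d_k\le\sqrt{e_k/\alpha}$ decay geometrically. The last claim follows by summing the steps and
passing to the limit in the subgradient bound.
\end{proof}

\begin{remark}[a posteriori bounds]
For problem \eqref{e:ls} and almost every $b$, a bounded descent sequence with
$d_k=\norm{x^{k+1}-x^k}$ and limit $\bar x$ satisfies
\[
 \norm{F(x^{k+1})-F(\bar x)}=O(\norm{x^{k+1}-x^k})
\]
by \eqref{e:fit}. This holds for every pair satisfying (A), even when the iterates converge
sublinearly.
\end{remark}

\section{Applications}\label{s:apps}
To use Section~\ref{s:gen} one has only to examine the functions $L_w$, which do not involve the
data. We do this for two large classes and then turn to algorithms.

\subsection{Quadratic and spectral models}

\begin{defn}[admissible pairs]
A function $\psi$ is \emph{of quadratic type} if there is a finite set $Z\subset\R$ such that, for
every bounded set $U$, there are $\kappa,\delta>0$ with
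\[
 \dist(x,\crit\psi)\le\kappa\norm{v},\qquad\dist(\psi(x),Z)\le\kappa\norm{v}^2
\]
whenever $x\in U$, $v\in\partial\psi(x)$ and $\norm{v}\le\delta$. A pair $(g,F)$ satisfying (A) is
\emph{admissible} if every $L_w$ is of quadratic type.
\end{defn}

If $\psi$ is of quadratic type, then $\partial\psi$ is metrically subregular at each critical
point. Moreover $\psi$ has KL exponent $1/2$. Indeed, if $x^k\to\bar x$,
$\psi(x^k)\to\psi(\bar x)$ and $\partial\psi(x^k)\ni v^k\to0$, then $\psi(\bar x)$ belongs to $Z$
and is eventually the point of $Z$ nearest to $\psi(x^k)$.

Let $\E$ be the space of real symmetric matrices with the group $\mathcal G$ of orthogonal
conjugations, or a space of real rectangular matrices with the group $\mathcal G$ of left and
right orthogonal multiplications. Let $\D$ be the subspace of diagonal matrices. A function on
$\E$ is \emph{spectral} if it is $\mathcal G$-invariant.

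\begin{propn}[classes of admissible pairs]\label{t:adm}
Let $g$ be proper, l.s.c.\ and definable. The pair $(g,F)$ is admissible in each of the following
cases.
\begin{enumerate}[(a)]
\item $\partial g$ is polyhedral and $F$ is quadratic.
\item $g$ is spectral, the subdifferential of $g|_{\D}$ is polyhedral, and $F$ is affine.
\item $g(x)=\sum_jg_j(x_j)$ and $F(x)=\sum_jF_j(x_j)$ on a product space, and each $(g_j,F_j)$ is
admissible.
\end{enumerate}
\end{propn}
\begin{proof}
(a): Put $\psi=L_w$. Since $x\mapsto\nabla F(x)^*w$ is affine, $\gph\partial\psi$ is a finite union
of convex polyhedra $P$. On those that do not meet $\{v=0\}$, the norm of $v$ is bounded away
from zero. Consider one that contains a point $(x^*,0)$. As in \cite{Rob}, Hoffman's bound gives,
for each $(x,v)\in P$, a point $(x',0)\in P$ with $\norm{x-x'}\le\kappa\norm{v}$.

For the values, apply Lemma~\ref{l:iso} to the pair $(\psi,0)$ and an affine parametrization of
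the relative interior of $P$. It shows that $\omega$ vanishes on the subspace parallel to $P$.
Partition $P$ into finitely many $C^1$ cells, each lying over one stratum of $\psi$. By (F1), on
each cell the function $\psi(x)-\frac12\ip{v}{x-x^*}$ has differential
\[
 \tfrac12\big(\ip{v}{dx}-\ip{dv}{x-x^*}\big)=\tfrac12\,\omega\big((x-x^*,v),(dx,dv)\big)=0 .
\]
It therefore takes finitely many values on $P$, and we put these in $Z$. Also
$\ip{v}{x'-x^*}=\omega((x-x^*,v),(x'-x^*,0))=0$. Hence
$|\ip{v}{x-x^*}|=|\ip{v}{x-x'}|\le\kappa\norm{v}^2$, as required.

(b): Put $\varphi=g|_{\D}$. By \cite[Theorem~6]{Lew} and \cite[Theorem~7.1]{LS},
\[
 \gph\partial g=\{(Qd,Qe):Q\in\mathcal G,\ d\in\D,\ e\in\partial\varphi(d)\},
\]
which is a closed set. Up to a constant, $L_w=g-\ip{W}{\cdot}$ for some matrix $W$. Let
$(x,u)=(Qd,Qe)\in\gph\partial g$, with $x$ in a bounded set and $\varepsilon=\norm{u-W}$ small.
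The Hoffman--Wielandt and Mirsky inequalities \cite{HJ} say that the ordered eigenvalues and
singular values are $1$-Lipschitz for the Frobenius norm. So the finite set $\D\cap\mathcal GW$
contains a point $\bar e$ with $\norm{e-\bar e}\le\varepsilon$. Put $W'=Q\bar e$; then
$\norm{W'-W}\le2\varepsilon$.

The orbit $\mathcal GW$ is a compact smooth manifold, and the orbit map is a submersion. Hence
$Q'W'=W$ for some $Q'\in\mathcal G$ with $\norm{Q'-\Id}=O(\varepsilon)$. Part (a), applied to
$\varphi-\ip{\bar e}{\cdot}$, gives $d'$ with $\bar e\in\partial\varphi(d')$ and
$\norm{d-d'}=O(\varepsilon)$. Then $x'=Q'Qd'$ satisfies $W\in\partial g(x')$ and
$\norm{x-x'}=O(\varepsilon)$.

Tangent vectors to the orbit at $\bar e$ have zero diagonal, so $x$ is normal to the orbit at
$W'$. Therefore $\ip{x}{W-W'}=O(\varepsilon^2)$, and
\[
 g(x)-\ip{W}{x}=\varphi(d)-\ip{\bar e}{d}+O(\varepsilon^2).
\]
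By (a), the right side is within $O(\varepsilon^2)$ of a fixed finite set.

(c): The function $L_w$ is a separable sum of functions of quadratic type. Its subdifferential
and its critical set are products, and we take for $Z$ the sum of the sets $Z_j$.
\end{proof}

Case (a) includes convex piecewise linear-quadratic functions \cite[Proposition~12.30]{RW} and
the cardinality function, whose subdifferential has graph $\{(x,v):x_iv_i=0\text{ for all }i\}$.
It includes indicators of finite unions of convex polyhedra, because the regular normal cone of
such a set is a constant polyhedral cone on each cell of a hyperplane arrangement. Any quadratic
function may be added to these. Case (b) includes the rank, the nuclear norm, and the indicators
of the matrices of bounded rank, of the semidefinite cone and of Stiefel manifolds. Taking
matrices with one column gives spheres and balls.

\begin{thm}[generic linear convergence]\label{t:half}
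Let $(g,F)$ and $(h,\Id)$ be admissible, and let $f_b$ be given by \eqref{e:comp}. For almost
every $b$ the following hold.
\begin{enumerate}[(i)]
\item $f_b$ has KL exponent $1/2$.
\item Every bounded descent sequence for $f_b$ with $d_k=\norm{x^{k+1}-x^k}$ converges R-linearly
to a critical point.
\item If $h=\frac12\norm{\cdot}^2$, then $\partial f_b$ is metrically subregular at every critical
point.
\end{enumerate}
If $g$, $h$ and $F$ are semialgebraic, then the exceptional $b$ lie in a proper algebraic subset
of $\Y$.
\end{thm}
\begin{proof}
Combine Theorem~\ref{t:KL}, Lemma~\ref{l:lin} and Corollary~\ref{t:ls}. In the semialgebraic case,
the set of $b$ at which (i) or (iii) fails is described by a first-order formula. It is thus a
semialgebraic null set, and such a set lies in a proper algebraic subset.
\end{proof}

\begin{eg}[sharpness]\label{eg:sharp}
Take $\E=\Y=\R$ in \eqref{e:ls}, and run the projected gradient method with a fixed stepsize $t$
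from a small $x^0>0$.
\begin{enumerate}[(i)]
\item Some data must be excluded. If $g=0$, $F(x)=x^2$ and $b=0$, then
$x^{k+1}=x^k-2t(x^k)^3$ and $x^k\sim(4tk)^{-1/2}$. Even \eqref{e:fit} fails. This is the simplest
instance of the slow convergence of overparametrized factorizations with exact data \cite{XDD}.
\item Degree two cannot be replaced by degree three. If $g=\iota_{[0,\infty)}$ and $F(x)=x^3$,
then for every $b<0$ the function $f_b$ is convex with minimizer $0$, and $x^k\sim(3t|b|k)^{-1}$.
\end{enumerate}
\end{eg}

\subsection{Feasibility}
Let $\Omega_1,\dots,\Omega_r\subset\E$ ($r\ge2$) be nonempty, closed and definable. For
$a=(a_1,\dots,a_r)\in\E^r$ put
\[
 P_j=P_{\Omega_j+a_j},\qquad T_a=P_1\cdots P_r .
\]
A \emph{sweep} from $u$ is a point $z\in\E^r$ with $z_j\in P_jz_{j+1}$ for all $j$, where
$z_{r+1}=u$. Its steps are $\zeta_j=z_j-z_{j+1}$. The sweep is a \emph{cycle} if $z_1=u$, and
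$\zeta$ is then the \emph{difference vector} of \cite{LTT}.

We say that $\bar u$ is \emph{within reach} of a closed set $\Omega$ if
$P_\Omega\bar u=\{\bar x\}$ is a singleton and $x\in P_\Omega(x+v)$ for all
$(x,v)\in\gph N_\Omega$ near $(\bar x,\bar u-\bar x)$. Every point is within reach of a closed
convex set. The projections of points near $\bar u$ are then near $\bar x$, since $P_\Omega$ is
locally bounded and has closed graph.

It is left open in \cite[Section~3.1.3]{LTT} whether the regularity of the individual sets can be
separated from that of the collection. For metric subregularity of $T_a-\Id$, a generic
translation achieves such a separation.

\begin{thm}[cyclic projections]\label{t:cp}
For almost every $a\in\E^r$ the following hold for all rational $\gamma\in(0,1]$.
\begin{enumerate}[(i)]
\item There are only finitely many difference vectors.
\item Let $\bar z$ be a cycle with difference vector $\bar\zeta$. Every sweep $z$ from $u$ with
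$(z,u)$ near $(\bar z,\bar z_1)$ satisfies $\norm{\zeta-\bar\zeta}=O(\norm{z_1-u})$.
\item Suppose, in addition, that each $\bar z_{j+1}$ is within reach of $\Omega_j+a_j$, and that
\begin{equation}\label{e:N}
 N_{\Omega_j}\text{ is metrically subregular of order $\gamma$ at $\bar z_j-a_j$
 for $-\bar\zeta_j$}\qquad(j=1,\dots,r).
\end{equation}
Then $T_a-\Id$ is metrically subregular of order $\gamma$ at $\bar z_1$.
\item If the sets are convex, then $T_a-\Id$ is metrically subregular of order $\gamma$ at all
fixed points if and only if \eqref{e:N} holds at all cycles.
\end{enumerate}
\end{thm}
\begin{proof}
Let $\Pi z=(z_2,\dots,z_r,z_1)$ and $\Y=\{y\in\E^r:\sum_jy_j=0\}$. Put
\[
 g=\iota_{\Omega_1\times\dots\times\Omega_r},\qquad F=P_{\Y},\qquad
 H(y,w,b)=w-(\Id-\Pi)y-b,\qquad b=(\Id-\Pi)a .
\]
The linear map $a\mapsto b$ is onto $\Y$, so Theorems~\ref{t:fit} and~\ref{t:main} apply for
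almost every $a$. With $z=x+a$,
\[
 \Psi_b(x,w)=\prod_{j=1}^r\big(N_{\Omega_j}(x_j)+w_j\big)\times\{w-(z-\Pi z)\}.
\]
A sweep $z$ from $u$ satisfies $-\zeta_j\in N_{\Omega_j}(x_j)$. The vector $w=z-\Pi z$ differs
from $\zeta$ only in the last block, by $u-z_1$. Hence
\begin{equation}\label{e:sweep}
 \dist(0,\Psi_b(z-a,z-\Pi z))\le\norm{z_1-u}.
\end{equation}
Claims (i) and (ii) now follow from Theorem~\ref{t:fit}.

(iii): All sweeps from points $u$ near $\bar z_1$ are near $\bar z$. Condition \eqref{e:N} is
equivalent to subregularity of order $\gamma$ of the product mapping $\partial L_{\bar\zeta}$ at
$\bar z-a$. By Theorem~\ref{t:main}(i) and \eqref{e:sweep}, there is a point
$(\hat z-a,\hat w)\in S_b$ within $O(\norm{z_1-u}^\gamma)$ of $(z-a,z-\Pi z)$. By the assumption on
the reach, $\hat z$ is a cycle. So $\hat z_1$ is a fixed point within $O(\norm{z_1-u}^\gamma)$ of
$u$.

(iv): One direction is (iii). For the other, note that by convexity the points of $S_b$
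correspond exactly to the cycles. Let $(x,w)$ be near such a point and have residual $\rho\le1$,
and put $z=x+a$. Then $z_j=P_j((\Pi z)_j+O(\rho))$ for each $j$. The projectors are nonexpansive,
so the sweep from $z_1$ is within $O(\rho)$ of $z$. In particular $\norm{T_az_1-z_1}=O(\rho)$.
There is therefore a fixed point within $O(\rho^\gamma)$ of $z_1$, and its cycle gives a point of
$S_b$ within $O(\rho^\gamma)$ of $(x,w)$. Theorem~\ref{t:main}(ii) now yields \eqref{e:N}.
\end{proof}

Condition \eqref{e:N} holds with $\gamma=1$ whenever the pairs $(\iota_{\Omega_j},\Id)$ are
admissible. If the sets are also convex, then $T_a$ is averaged. For almost every $a$ such that
$T_a$ has a fixed point, cyclic projections then converge linearly from every starting point
\cite[Section~2.3]{LTT}. On the other hand, the normal cone of $\{x\in\R^2:x_2\ge x_1^4\}$ is
subregular at the origin, for nonzero normals, only of orders $\gamma\le1/3$. This explains why
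no small translation restores linear subregularity for this set and a horizontal line below it.

\subsection{Structured (nonconvex) optimization}
\subsubsection{Forward-backward and alternating methods}

\begin{cor}[forward-backward]\label{t:fb}
Let $(g,F)$ be admissible with $F$ quadratic, and put $q_b=\frac12\norm{F(\cdot)-b}^2$. For almost
every $b$ the following holds. Let $x^0\in\dom g$, let
\[
 x^{k+1}\in\prox_{tg}\big(x^k-t\nabla q_b(x^k)\big)
\]
be a bounded sequence, and suppose that $0<t<1/\Lambda$, where $\Lambda>0$ is a Lipschitz constant
of $\nabla q_b$ on the convex hull of the sequence. Then $(x^k)$ converges R-linearly to a
critical point of $f_b=g+q_b$.
\end{cor}
\begin{proof}
We check Definition~\ref{d:desc} with $d_k=\norm{x^{k+1}-x^k}$, as in \cite{ABS}. Comparing
$x^{k+1}$ with $x^k$ in the proximal subproblem gives the decrease with $\alpha=(1/t-\Lambda)/2$.
The optimality condition gives the subgradient bound with $\beta=1/t+\Lambda$. Since $f_b$ is
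bounded below on compact sets, $d_k\to0$. If $x^{k_j+1}\to\hat x$, then comparison with $\hat x$
in the subproblem gives $\limsup_jg(x^{k_j+1})\le g(\hat x)$. Lower semicontinuity and
monotonicity then imply $f_b(x^k)\to f_b(\hat x)$. Apply Theorem~\ref{t:half}.
\end{proof}

\begin{eg}[low-rank recovery and factorization]\label{eg:matrix}
Let $\mathcal A$ be any linear map on a space of matrices, for instance the restriction to an
arbitrary set of entries. The following hold for almost every $b$, whatever rank is prescribed.
\begin{enumerate}[(i)]
\item For $\lambda>0$, alternating least squares applied to
\[
 \tfrac12\norm{\mathcal A(UV^\top)-b}^2+\tfrac\lambda2\big(\norm{U}^2+\norm{V}^2\big)
\]
converges R-linearly from \emph{every} starting point. Indeed, the iterates are bounded by
coercivity, and strong convexity in each block gives $\alpha=\lambda/2$. Each partial gradient
vanishes when its block is updated, so local Lipschitz continuity of the gradient gives the
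subgradient bound.
\item Consider the minimization of $\frac12\norm{\mathcal A(UV^\top)-b}^2$ subject to $U,V\ge0$,
with or without bounds on the numbers of nonzero entries. Bounded sequences generated by proximal
alternating linearized minimization, under the stepsize rules of \cite{BST}, are descent
sequences \cite[Lemmas~3--5]{BST}. They therefore converge R-linearly.
\item Consider the minimization of $\frac12\norm{\mathcal Ax-b}^2$ over matrices of bounded rank.
Every bounded projected gradient sequence with stepsize $t>0$ satisfying
$t\norm{\mathcal A}^2<1$ converges R-linearly, even if the rank drops in the limit.
\end{enumerate}
Items (i) and (ii) use Proposition~\ref{t:adm}(a), and item (iii) uses
Proposition~\ref{t:adm}(b).
\end{eg}

\begin{eg}[two-layer ReLU networks]\label{eg:relu}
Fix arbitrary inputs $\xi_1,\dots,\xi_m$, any width and any $\lambda\ge0$. For parameters
$x=(c_j,u_j)_j$ let
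\[
 f_b(x)=\tfrac12\sum_{i=1}^m\Big(\sum_jc_j\max\{0,\ip{u_j}{\xi_i}\}-b_i\Big)^2
 +\tfrac\lambda2\norm{x}^2 .
\]
We claim that, for almost every $b$, every bounded absolutely continuous solution on $[0,\infty)$
of $\dot x\in-\partial^cf_b(x)$ converges exponentially. Here $\partial^c$ is the Clarke
subdifferential.

The signs of the numbers $\ip{u_j}{\xi_i}$ partition the parameter space into finitely many
relatively open cones $M$. On the closure of $M$ the network agrees with a quadratic map, and
$f_b$ agrees with the corresponding polynomial $f_{b,M}$ on $\spn M$. By Theorem~\ref{t:half},
for almost every $b$ all the $f_{b,M}$ have KL exponent $1/2$. A Clarke subgradient at $x\in M$ is
a convex combination of gradients of the polynomials belonging to the adjacent full-dimensional
cones. These agree with $f_{b,M}$ on $M$, so the projection of the subgradient onto $\spn M$ is
$\nabla f_{b,M}(x)$. Every $\bar x$ therefore has a neighborhood on which
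$f_b(x)-f_b(\bar x)\le\kappa\dist(0,\partial^cf_b(x))^2$.

Along a solution, $\frac{d}{dt}f_b(x(t))=-\norm{\dot x(t)}^2$ for almost every $t$
\cite[Lemma~5.2 and Theorem~5.8]{DDKL}. Put $e(t)=f_b(x(t))-\lim_{s\to\infty}f_b(x(s))$. By
compactness of the set of cluster points, $e\le-C\dot e$ for almost all large $t$. Hence $e(t)$
decays exponentially, and so does $\int_t^{t+1}\norm{\dot x}\le\sqrt{e(t)}$. This proves the
claim.
\end{eg}

\subsubsection{Douglas--Rachford}
Let $g$ be proper, l.s.c., convex and piecewise linear-quadratic. Let $F$ be any quadratic map
and put $\Omega_b=F^{-1}(b)$. The Douglas--Rachford mapping for $g+\iota_{\Omega_b}$ is
\[
 T_bz=\{z+\prox_g(2x-z)-x:\ x\in P_{\Omega_b}z\}.
\]

\begin{propn}[Douglas--Rachford with quadratic constraints]\label{t:dr}
For almost every $b$, the mapping $T_b-\Id$ is metrically subregular at every fixed point that is
within reach of $\Omega_b$.
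\end{propn}
\begin{proof}
Take $H=y-b$. By Theorem~\ref{t:main}(i) and Proposition~\ref{t:adm}(a), for almost every $b$ the
mapping $\Psi_b$ is metrically subregular at all points of $S_b$. We may also assume that $b$ is a
regular value of $F$. Then, for $x\in\Omega_b$, the map $\nabla F(x)^*$ is injective with range
$N_{\Omega_b}(x)$.

Write the fixed point as $\bar z=\bar x+\nabla F(\bar x)^*\bar w$, where $\bar x$ is its
projection. Then $(\bar x,\bar w)\in S_b$. For $z$ near $\bar z$ and $x\in P_{\Omega_b}z$, we have
$z=x+\nabla F(x)^*w$ with $(x,w)$ near $(\bar x,\bar w)$. Put $x'=\prox_g(2x-z)$ and
$\rho=\norm{x'-x}$. Then $x-x'-\nabla F(x)^*w\in\partial g(x')$, so
$\dist(0,\Psi_b(x',w))=O(\rho)$. Hence some $(\hat x,\hat w)\in S_b$ is within $O(\rho)$ of
$(x,w)$, and $\hat z=\hat x+\nabla F(\hat x)^*\hat w$ is within $O(\rho)$ of $z$. By the assumption
on the reach, $\hat x\in P_{\Omega_b}\hat z$. Since $\hat x-\hat z\in\partial g(\hat x)$, the point
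$\hat z$ is fixed by $T_b$.
\end{proof}

\begin{eg}[phase sets]
Let $F_k(x)=|(Ax)_k|^2$ with $A$ unitary, and let $g$ be a positive multiple of the squared
distance to a nonempty convex polyhedron. Then $T_b$ is the relaxed Douglas--Rachford mapping
about which the last sentence of \cite{LTT} asks. For positive $b$, a point $z$ is within reach of
$\Omega_b$ when no entry of $Az$ vanishes. Proposition~\ref{t:dr} gives metric subregularity at
all such fixed points for almost all intensities $b$.
\end{eg}

\end{document}
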